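# Iteration bounds for separation via polyhedral conic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of iterations of the polyhedral conic functions (PCF) algorithm, which separates an $m$-point set $A\subset\mathbb R^n$ from a finite set $B$ by solving one linear program for each cone. A point is discarded as soon as some cone separates it from $B$. Let $R\ge1$ bound the ratio of the diameter of $A$ to the distance between the sets. We show that with randomly or greedily chosen vertices the expected number of iterations is at most $C_nR^n(1+\ln m)$. Neither the exponent $n$ nor, for $n\ge2$, the logarithm can be improved. In the plane, with $R\le6$, there are sets that require order $\ln m$ iterations for every choice of vertices, and sets on which a bad choice costs $m/2$. For noise-free data in a cube satisfying a polynomial margin condition, the algorithm with random or greedy vertices attains the minimax test error in fixed dimension up to one logarithmic factor.

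*Keywords:* Separability; Polyhedral conic functions; Margin; Iteration complexity; Classification

## 1. Introduction

Let $A$ and $B$ be disjoint finite sets in $\mathbb R^n$, with $|A|=m$. Gasimov and Ozturk [1] showed that they can be separated by a pointwise minimum of functions of the form

$$w'(x-v)+\xi\|x-v\|_1-\gamma,\qquad v\in A.$$

Their PCF algorithm selects a vertex $v$, finds the other parameters by linear programming (LP), discards the points of $A$ that have been dealt with, and repeats. The objective is a hinge loss, as in the linear method of Bennett and Mangasarian [2]. They proved that at most $m$ iterations are needed. They also observed that the count is sensitive to the choice of vertices, and that the resulting classifier may overfit.

Later work has addressed these difficulties by changing the method. Ozturk and Ciftci [3] select vertices by clustering. Ozturk *et al.* [4] add functions incrementally by nonsmooth optimization. Ceylan and Öztürk [5] revise the algorithm for faster training and better generalization. Related classifiers and feature maps appear in [6,7]. We know of no bound on the number of iterations of the original method other than $m$.

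For several other methods, a gap between the classes guarantees a bound independent of the number of points. Novikoff [8] proved this for the perceptron, and Christiansen [9] for the condensed nearest neighbour rule. Gottlieb *et al.* [10] obtained a consistent subset whose size depends only on the margin and the doubling dimension; see also Flores-Velazco and Mount [11]. The argument in [10] uses the fact that each selected point accounts for a whole ball around it. This fails for the PCF algorithm. Its subproblem puts no bound on $w$ or $\xi$, and an optimal function can be negative only on an arbitrarily thin strip, even when $B$ is far away.

In this paper we ask what a margin does guarantee for the PCF algorithm. Suppose that $\operatorname{diam}A\le R\operatorname{dist}(A,B)$, and that separated points are discarded, as in the termination proof and the worked example of [1]. For fixed $n\ge2$ and $R\ge6$, the worst-case number of iterations turns out to be

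- of order $m$ if the vertices are arbitrary;
- of order $\ln m$, in expectation, if they are random;
- of order $\ln m$ for the greedy rule of [1], and still of order $\ln m$ for the best possible sequence of vertices.

The upper bounds rest on an inequality for families of polyhedral conic functions which makes no assumption on the size or sign of $w$ and $\xi$. It also applies when some points of $A$ lie close to $B$, and it leads to nearly optimal bounds on the test error. Step 2 of [1] as printed discards fewer points than the example there does. We show that this difference matters: with the printed test, every choice of vertices can need $m/4$ iterations.

Section 2 contains the inequality, the iteration bound and the examples showing its sharpness. Section 3 applies the bound to classification. Section 4 gives conclusions.

## 2. Polyhedral conic functions and the number of iterations

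Throughout, $\|\cdot\|$ is the $l_1$-norm, distances are measured in this norm, and $t_+=\max\{t,0\}$. The symbol $C_n$ denotes a constant depending only on $n$, not always the same one. A *PCF with vertex* $v$ is a function

$$f(x)=w'(x-v)+\xi\|x-v\|-\tau,\qquad w\in\mathbb R^n,\quad \xi,\tau\in\mathbb R. \tag{1}$$

It is affine on every ray starting at $v$. It need not be convex, since $\xi<0$ is allowed.

A large value of $\xi$ in (1) can be offset by the linear part. The first lemma shows that this cannot happen at many vertices at once. Its last step is a volume argument in the manner of Danzer and Grünbaum [12].

**Lemma 2.1** *Let $Q\subset\mathbb R^n$ consist of $q=5^n+1$ distinct points, and let $H>0$. For each $v\in Q$ let*

$$h_v(x)=w_v'(x-v)+\xi_v\|x-v\| \tag{2}$$

*satisfy $|h_v|\le H$ on $Q$. Then $|\xi_v|\,\|u-v\|\le4H$ for some distinct $u,v\in Q$.*

*Proof* Suppose not. Then every $\xi_v$ is nonzero, and

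$$\ell_v(x)=\|x-v\|-h_v(x)/\xi_v$$

is an affine function. For distinct $u,v\in Q$ put $\psi=(\ell_v-\ell_u)/\|u-v\|$, and compare $\psi$ with

$$\frac{\|x-v\|-\|x-u\|}{\|u-v\|}.$$

The latter function takes values in $[-1,1]$, and equals $1$ at $u$ and $-1$ at $v$. The two functions differ by at most $1/2$ on $Q$. They differ by at most $1/4$ at $u$ and at $v$, because $h_u(u)=h_v(v)=0$. Hence $|\psi|\le3/2$ on $P=co(Q)$, and $\psi(u)-\psi(v)\ge3/2$.

It follows that $u-v\in\lambda(P-P)$, with $\lambda\ge0$, is possible only if $\lambda\ge1/2$. Translate one point of $Q$ to the origin, and give the span of $P-P$ the norm with unit ball $P-P$. The points of $Q$ then lie in the unit ball, at mutual distances at least $1/2$. The open balls of radius $1/4$ about them are disjoint and lie in the ball of radius $5/4$. Comparing volumes gives $q\le5^n$, a contradiction. ■

**Lemma 2.2** *Let $S\subset\mathbb R^n$ consist of $s$ distinct points, and let $K\ge1$. Suppose that for each $v\in S$ a function $h_v$ of the form* (2) *satisfies*

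$$h_v(x)\ge1\quad\forall x\in S\setminus\{v\},\qquad \sum_{x\in S}h_v(x)\le Ks.$$

*Then $s\le C_nK^n$.*

*Proof* We may assume $s\ge q=5^n+1$. Note that each $h_v$ is nonnegative on $S$. We bound the conic parts and the linear parts on a fixed fraction of $S$, and then find two points that are too close together.

*(i) The conic parts.* Let $Q$ be a uniformly random $q$-element subset of $S$. Then

$$\mathbb E\sum_{v,x\in Q}h_v(x)\le\frac{q(q-1)}{s(s-1)}Ks^2\le q^2K.$$

With probability at least $1/2$, therefore, Lemma 2.1 applies with $H=2q^2K$. Consequently at least a fraction $1/(2q(q-1))$ of the ordered pairs $(u,v)$ of distinct points of $S$ satisfy $|\xi_v|\,\|u-v\|\le8q^2K$. Some point $u$ forms such a pair with at least

$$\frac{s-1}{2q(q-1)}\ge\frac{s}{2q^2}$$

points $v$. Move this $u$ to the origin, and keep those $v$ that lie in a most populated closed orthant. After reflecting coordinates we have a subset $S_1\subset S$ such that, with $\kappa=2^{n+1}q^2$,

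$$S_1\subset\mathbb R^n_+\setminus\{0\},\qquad |S_1|\ge s/\kappa,\qquad |\xi_v|\,\|v\|\le8q^2K\quad\forall v\in S_1. \tag{3}$$

*(ii) The linear parts.* Since $|t|=t+2(-t)_+$, we can write

$$h_v(x)=\lambda_v(x)+2\xi_v\sum_{i=1}^n(v_i-x_i)_+, \tag{4}$$

where $\lambda_v$ is affine and $\lambda_v(v)=0$. For $v,x\in S_1$ the last term has absolute value at most $2|\xi_v|\,\|v\|\le16q^2K\le4\kappa K$. The mean of $h_v$ over $S_1$ is at most $\kappa K$. So the mean of $|\lambda_v|$ over $S_1$ is at most $K_1=5\kappa K$.

The restrictions of affine functions to $S_1$ form a space of dimension $d\le n+1$, which we norm by the mean absolute value. By Auerbach's lemma, it has a basis $e_1,\dots,e_d$ of unit vectors whose coordinate functionals have norm one. Extend each $e_j$ to an affine function on $\mathbb R^n$. Then

$$\lambda_v(x)=\lambda_v(x)-\lambda_v(v)\le K_1\sum_{j=1}^d|e_j(x)-e_j(v)|\qquad\forall v,x\in S_1. \tag{5}$$

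By Markov's inequality, the set $S_2=\{x\in S_1:\sum_j|e_j(x)|\le2d\}$ contains at least half of $S_1$.

*(iii) Counting.* Put $\varepsilon=1/(4(n+1)K_1)$. Consider the following affine functions, where $k$ runs over the integers:

$$e_j(x)-k\varepsilon\quad(j\le d,\ |k|\varepsilon\le2d),\qquad x_i-k\varepsilon(x_1+\dots+x_n)\quad(i\le n,\ 0<k\varepsilon\le1).$$

There are $M\le6(n+1)^2/\varepsilon$ of them. Classify the points of $S_2$ according to which of these functions are negative. Since $M$ hyperplanes divide $\mathbb R^n$ into at most $(M+1)^n$ regions, there are at most $(M+1)^n$ classes.

Suppose that two distinct points $v,x$ lie in the same class, named so that $\|v\|\le\|x\|$. Then

$$|e_j(x)-e_j(v)|\le\varepsilon\quad\forall j,\qquad \left|\frac{v_i}{\|v\|}-\frac{x_i}{\|x\|}\right|\le\varepsilon\quad\forall i.$$

By (5), $\lambda_v(x)\le1/4$. Moreover,

$$v_i-x_i\le\|v\|\left(\frac{v_i}{\|v\|}-\frac{x_i}{\|x\|}\right)\le\varepsilon\|v\|.$$

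By (3), the last term of (4) is then at most $16q^2Kn\varepsilon\le1/4$. Thus $h_v(x)\le1/2$, contrary to the hypothesis.

Each class therefore contains at most one point, and $s\le2\kappa(M+1)^n\le C_nK^n$. ■

The next lemma is the inequality on which the iteration bound depends. Only the positive parts of the functions are controlled.

**Lemma 2.3** *Let $a^1,\dots,a^k\in\mathbb R^n$, with repetitions allowed, and let $K\ge1$. For each $i$ let $f_i$ be a PCF with vertex $a^i$ such that*

$$f_i(a^i)\le0,\qquad\sum_{j=1}^kf_i(a^j)_+\le Kk.$$

*Then $f_i(a^j)<1/2$ for at least $k^2/(C_nK^n)$ ordered pairs $(i,j)$.*

*Proof* Let $\theta k^2$ be the number of these pairs. The pairs $(i,i)$ show that $\theta>0$. Draw $s=\lfloor1/(4\theta)\rfloor+1$ indices $i_1,\dots,i_s$ independently and uniformly. Call a position $p$ *good* if

$$f_{i_p}(a^{i_r})\ge\tfrac12\quad\forall r\ne p,\qquad\sum_{r=1}^sf_{i_p}(a^{i_r})_+\le4Ks.$$

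The first condition fails with probability at most $(s-1)\theta\le1/4$. The second fails with probability at most $1/4$, by Markov's inequality. Hence some outcome has at least $s/2$ good positions. The points in these positions are distinct, and form a set $S$.

For $v\in S$ let $f$ be the associated function, and put

$$\tau=-f(v)\ge0,\qquad h_v=\frac{f+\tau}{1/2+\tau}.$$

This function has the form (2). Wherever $f\ge1/2$ we have $1\le h_v\le2f$. Therefore $h_v\ge1$ on $S\setminus\{v\}$, and $\sum_{x\in S}h_v(x)\le8Ks\le16K|S|$. Lemma 2.2 now gives

$$\frac1{8\theta}\le\frac s2\le|S|\le C_n(16K)^n.\qquad■$$

### 2.1 *The PCF algorithm and its iteration bound*

We state the algorithm of [1] in terms of $f=(g+1)/2$, where $g$ is the function used there. The constraint $\gamma\ge1$ becomes $f(v)\le0$. After the slack variables are eliminated, the objective becomes a positive multiple of (6) below.

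**Initialization Step:** Put $l=1$ and $A_1=A$.

**Step 1:** Select $v^l\in A_l$. Among the PCFs $f$ with vertex $v^l$, find a solution $f_l$ of

$$(P_l)\qquad\min\sum_{a\in A_l}f(a)_+\quad\text{subject to}\quad f(v^l)\le0,\qquad f(b)\ge1\quad\forall b\in B. \tag{6}$$

Put $g_l=2f_l-1$.

**Step 2:** Put $A_{l+1}=\{a\in A_l:g_l(a)\ge0\}$. If this set is nonempty, increase $l$ by one and return to Step 1.

**Step 3:** Put $L=l$ and output $g=\min_{l\le L}g_l$.

Step 2 discards the points with $f_l<1/2$, that is, those separated from $B$ by $g_l$. This is the test used in the proof of Theorem 2.3 and in Example 2.5 of [1]. In that example, for instance, the point $(16,2)$ is discarded with $g_1(16,2)=-0.4$. The printed Step 2 of [1] discards only the points with $g_l\le-1$; we treat that version in Proposition 2.10.

Two vertex rules are used in [1]. The *random rule* takes $v^l$ uniformly from $A_l$. The *greedy rule*, called there the modified algorithm, solves (6) for every candidate and keeps one that separates the most points. All our results hold whichever optimal solutions the LP solver returns.

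Let $D=\operatorname{diam}A$. List the distances from the points of $A$ to $B$ as $\delta_1\le\dots\le\delta_m$, and put

$$R_j=\max\{1,D/\delta_j\}.$$

In the next theorem $A$ may contain repeated points, counted with multiplicity.

**Theorem 2.4** *Under the random rule,*

$$\mathbb E L\le C_n\sum_{j=1}^m\min\left\{1,\frac{R_j^{\,n}}{j}\right\}. \tag{7}$$

*Under the greedy rule, the same bound holds for $L$ itself.*

*Proof* Consider an iteration with $|A_l|=k$, and put $j=\lceil k/2\rceil$. At most $j-1$ points of $A$ are closer than $\delta_j$ to $B$. So the set $G$ of points of $A_l$ at distance at least $\delta_j$ from $B$ has at least $k/2$ elements.

For $v\in G$, the function $\|x-v\|/\delta_j$ is feasible in (6). Every optimal solution $f_v$ therefore satisfies

$$\sum_{a\in G}f_v(a)_+\le kD/\delta_j\le2R_j|G|.$$

For each $v$, fix an optimal solution that discards the fewest points, and apply Lemma 2.3 to $G$ with $K=2R_j$. Every vertex also discards itself. Hence the number of discarded points, averaged over all vertices $v\in A_l$, is at least

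$$\mu(k)=\max\left\{1,\frac{k}{C_nR_{\lceil k/2\rceil}^{\,n}}\right\}.$$

The greedy vertex discards at least as many points as the average.

We finish with the potential argument of Karp *et al.* [13]. The function $\mu$ is nondecreasing. Put $\Phi(k)=\sum_{i=1}^k1/\mu(i)$. Discarding $r$ of $k$ points lowers $\Phi$ by at least $r/\mu(k)$. Thus an iteration lowers $\Phi$ by at least one, in expectation for the random rule and always for the greedy rule.

By induction on $k$, the expected number of further iterations from any state with $k$ points is at most $\Phi(k)$. For the greedy rule the bound is deterministic. Grouping the terms of $\Phi(m)$ in pairs gives (7). ■

**Corollary 2.5** *Under the random or the greedy rule, the following hold.*

(i) *If $D\le R\operatorname{dist}(A,B)$ with $R\ge1$, then $\mathbb EL\le C_nR^n(1+\ln m)$.*

(ii) *If $\delta_j\ge\Lambda^{-1}D\,(j/m)^{1/\alpha}$ for all $j$, where $\alpha>0$ and $\Lambda\ge1$, then $\mathbb EL\le Cm^{n/(n+\alpha)}$, with $C$ depending only on $n,\alpha,\Lambda$.*

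*Proof* Part (i) follows from $R_j\le R$. For (ii), put $j_0=\lceil m^{n/(n+\alpha)}\rceil$. The sum in (7) is at most

$$j_0+\Lambda^nm^{n/\alpha}\sum_{j>j_0}j^{-1-n/\alpha}\le j_0+\frac\alpha n\Lambda^n\left(\frac m{j_0}\right)^{n/\alpha},$$

and $(m/j_0)^{n/\alpha}\le m^{n/(n+\alpha)}$. ■

The proof of Theorem 2.4 uses optimality only for comparison with an $l_1$-ball. The bound therefore survives added constraints such as $\xi\ge0$ or $\xi\ge\|w\|_\infty$.

### 2.2 *Sharpness of the bound*

We first show that the logarithm is really present, and that some rule for choosing vertices is necessary.

**Example 2.6** Write the points of the plane as $(x,y)$. Given positive integers $M_1,\dots,M_k$, put

$$m=2\sum_jM_j,\qquad\eta=\frac1{10m},\qquad z_j=4^{j-k}\quad(0\le j\le k).$$

For $1\le j\le k$, let $Y_j$ be any set of $M_j$ numbers in $[2z_{j-1},(2+\eta)z_{j-1}]$. Define

$$A=\{0,5\}\times(Y_1\cup\dots\cup Y_k),\qquad B=\{1,4\}\times\{z_0,\dots,z_k\}.$$

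Then $\operatorname{diam}A\le6$ and $\operatorname{dist}(A,B)\ge1$. We call $\{0,5\}\times Y_j$ the $j$th *level*.

The two functions $f=x$ and $f=5-x$ are feasible for vertices in the left and right columns, respectively, and together they separate $A$ from $B$. The next lemma shows that the subproblem prefers thin horizontal strips.

**Lemma 2.7** *In Example* 2.6, *let $A_l$ be a union of levels, and let the vertex lie in level $j$. Suppose that either $A_l$ contains no level above $j$, or $M_i\ge16M_{i+1}$ for all $i<k$. Then every optimal solution of* (6) *discards exactly level $j$.*

*Proof* By the symmetry $x\mapsto5-x$, we may take the vertex to be $(0,t)$ with $t\in Y_j$. Write $A_l=\{0,5\}\times(Y_j\cup W)$, where $W$ is the union of the other sets $Y_i$ still present. On the half-plane $x\ge0$, the PCFs with vertex $(0,t)$ are exactly the functions $sx+\varphi(y)$, with $\varphi$ continuous and affine on each side of $t$.

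Let $T(y)$ be affine on each side of $t$, with $T(t)=0$ and $T(z_{j-1})=T(z_j)=1$. Then $f(x,y)=T(y)$ is feasible, and $T\ge1$ on $W$. Both $t-z_{j-1}$ and $z_j-t$ are at least $z_{j-1}$. It follows that

- $T\le\eta$ on $Y_j$;
- $T\le2$ on the lower levels;
- $T\le3\cdot4^i$ on $Y_{j+i}$.

Since $\sum_{i\ge1}3\cdot4^i16^{-i}=1$, either hypothesis gives

$$\sum_{y\in W}(T(y)-1)\le|W|+M_j. \tag{8}$$

The objective value of $T$ is at most $1/10+2\sum_{y\in W}T(y)$.

Now let $f=sx+\varphi(y)$ be optimal. Put $\sigma=|s|$ and $p(y)=\min\{f(1,y),f(4,y)\}$. The values $f(0,y)$ and $f(5,y)$ are, in some order,

$$p(y)-\sigma\quad\text{and}\quad p(y)+4\sigma.$$

The constraints give $p(t)\le\sigma$ and $p(z_i)\ge1$ for all $i$. As $p$ is affine on each side of $t$,

$$p(y)\ge T(y)-(T(y)-1)\,p(t)\qquad\forall y\in W. \tag{9}$$

Let $E$ be the contribution of level $j$ to the objective value of $f$. The two points at a height $y\in W$ contribute at least $2p(y)+3\sigma$. Comparing $f$ with $T$ and using (9), we obtain

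$$E+3\sigma|W|\le\frac1{10}+2p(t)\sum_{y\in W}(T(y)-1).$$

If $p(t)\le0$, the last term can be dropped. If $p(t)>0$, then $p>0$ on $[z_{j-1},z_j]$, and so $E\ge4\sigma M_j$. By (8), the last term is then at most $2\sigma|W|+E/2$. In both cases

$$E/2+\sigma|W|\le1/10.$$

Thus $f\le E\le1/5$ on level $j$, and this level is discarded. If $W$ is nonempty, then $\sigma\le1/10$. In that case (9) shows that both values of $f$ at a height $y\in W$ are at least

$$p(y)-\sigma\ge T(y)(1-\sigma)\ge9/10.$$

No other point is discarded. ■

**Theorem 2.8** *Let $n\ge2$, and let $m\ge16$ be even. Among the pairs $A,B\subset\mathbb R^n$ with $|A|=m$ and $\operatorname{diam}A\le6\operatorname{dist}(A,B)$, there are*

(i) *a pair for which every choice of vertices gives $L=\lfloor\log_{16}m\rfloor$;*

(ii) *a pair for which some choice of vertices gives $L=m/2$.*

*In both cases, two PCFs with vertices in $A$ suffice for separation.*

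*Proof* Adding zero coordinates does not change the subproblems, so we use Example 2.6.

For (i), take $k=\lfloor\log_{16}m\rfloor$ and $M_j=16^{k-j}$ for $j\ge2$. Put $M_1=m/2-\sum_{j\ge2}M_j$, which is at least $16^{k-1}$. By Lemma 2.7, each iteration discards exactly one level.

For (ii), take $k=m/2$ and all $M_j=1$, and always select a vertex in the highest remaining level. Lemma 2.7 applies again. ■

The exponents in Corollary 2.5 are also optimal.

**Proposition 2.9** *Let $n\ge1$.*

(i) *For each integer $r\ge2$ there are sets with $\operatorname{diam}A\le2nr\operatorname{dist}(A,B)$ for which every choice of vertices gives $L\ge r^n$.*

(ii) *For each $\alpha>0$ and $m\ge2$ there are sets with $|A|=m$, satisfying the hypothesis of Corollary* 2.5(ii) *with $\Lambda=6n$, for which every choice of vertices gives $L\ge\lfloor m^{1/(n+\alpha)}\rfloor^n$.*

*Proof* Let $G=\{1,\dots,r\}^n$ and $A=G\cup G'$, where $G'\subset[2r,3r]^n$ is finite. Put

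$$B=\left\{a+\frac{v-a}{2\|v-a\|}:a\in G,\ v\in A\setminus\{a\}\right\}.$$

For $a\in G$ and $v\in A\setminus\{a\}$, a point of $B$ lies between $v$ and $a$. A feasible function with vertex $v$ is affine along this segment, so it is at least $1$ at $a$. Hence every point of $G$ must be selected as a vertex, and $L\ge r^n$.

The points of $G$ are at distance at least $1/2$ from $B$, and those of $G'$ at distance at least $r/2$. Taking $G'=\emptyset$ proves (i). For (ii), take $r=\lfloor m^{1/(n+\alpha)}\rfloor$ and $|G'|=m-r^n$. Then $D\le3nr$, and $(j/m)^{1/\alpha}\le1/r$ for $j\le r^n$. These inequalities give the required bounds on $\delta_j$. ■

On the line there is no logarithm: every choice of vertices gives $L\le2D/\delta_1+1$. Indeed, the left and right slopes of a PCF are then independent. Suppose that a point $a>v$ survives an optimal $f$ with vertex $v$ and $f(v)=-\tau$. Some point of $B$ lies to the right of $v$, since otherwise slope zero would be better. If $b$ is the nearest one, optimality forces the right slope to equal $(1+\tau)/(b-v)$. Now $f(a)\ge1/2$ gives $a-v\ge(b-v)/2$. The same holds on the left, so the selected vertices are at least $\delta_1/2$ apart.

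We finally consider the threshold in Step 2.

**Proposition 2.10** *If Step* 2 *discards the points with $g_l<-1+\varepsilon$, where $0<\varepsilon\le1$, then Theorem* 2.4 *holds with $R_j/\varepsilon$ in place of $R_j$.*

*If it discards only the points with $g_l\le-1$, then for every $m$ divisible by $4$ there are $A,B\subset\mathbb R$, with $|A|=m$ and $\operatorname{diam}A\le7\operatorname{dist}(A,B)$, for which every choice of vertices gives $L\ge m/4$.*

*Proof* For the first statement, apply Lemma 2.3 to the functions $f_v/\varepsilon$ in the proof of Theorem 2.4.

For the second, let $A$ have $m/2$ points in each of $[0,1]$ and $[6,7]$, and let $B=\{-1,2,5,8\}$. We show that an iteration discards only its vertex as long as both groups retain more than $m/4$ points.

By symmetry, let $v\in[0,1]$. Let $f$ be optimal, and suppose that $\tau=-f(v)>0$. The function $\tilde f=(f+\tau)/(1+\tau)$ is feasible, and

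$$f-\tilde f=\frac{\tau(f-1)}{1+\tau}.$$

Since $f(2)\ge1$, we have $f\ge3$ on $[6,7]$. Replacing $f$ by $\tilde f$ therefore lowers each term of the objective from $[6,7]$ by at least $2\tau/(1+\tau)$. It raises each of the other terms, of which there are at most $m/2$, by at most $\tau/(1+\tau)$. The objective decreases, a contradiction.

So $f(v)=0$. The constraints at $-1$ and $2$ then give $f>0$, that is $g_l>-1$, at every other point. ■

## 3. Application in classification problems

Let $\Omega_A$ and $\Omega_B$ be disjoint Borel subsets of $[0,1]^n$, and let $P$ be a probability measure on their union. Draw $N\ge2$ independent points from $P$. Those in $\Omega_A$ form $A$, counted with multiplicity, and the others form $B$.

The algorithm of section 2.1 assigns a new point $x$ to the first class when $g(x)<0$. Let $\operatorname{err}(g)$ be the $P$-probability of a wrong assignment. If $A$ is empty, we put $L=0$ and assign every point to the second class. If $B$ is empty, the first iteration discards all of $A$. We assume that the solver's choices are measurable.

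Put $\Delta(x)=\operatorname{dist}(x,\Omega_B)$ for $x\in\Omega_A$, and $\Delta(x)=\infty$ otherwise. We consider the margin condition

$$P(\Delta\le t)\le\Lambda t^\alpha\qquad\forall t>0, \tag{10}$$

where $\alpha>0$ and $\Lambda\ge1$. It allows the classes to touch. It is a one-sided form of the probabilistic Lipschitzness of Urner *et al.* [14].

**Theorem 3.1** *Let the vertices be chosen by the random or the greedy rule.*

(i) *If $\Delta\ge\delta$ almost surely, where $0<\delta\le1$, then*

$$\mathbb E\operatorname{err}(g)\le C_n\delta^{-n}\frac{(\ln N)^2}N.$$

(ii) *Under* (10), *with $C$ depending only on $n,\alpha,\Lambda$,*

$$\mathbb EL\le CN^{n/(n+\alpha)},\qquad\mathbb E\operatorname{err}(g)\le CN^{-\alpha/(n+\alpha)}\ln N.$$

(iii) *For every learning method and every $N$, there is a problem satisfying* (10) *on which the expected error is at least $2^{-n-3}N^{-\alpha/(n+\alpha)}$.*

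*Proof* We first bound the error in terms of $L$. Fix $s$ points of $\mathbb R^n$. For each of them put $\sigma_i(x)=1$ if $x_i\ge v_i$, and $\sigma_i(x)=-1$ otherwise. As $v$ varies, there are at most $(s+1)^n$ tables of these signs. For a fixed table, the values

$$w'x+\xi\,\sigma(x)'x-\sigma(x)'(\xi v)-(w'v+\gamma)$$

are linear in the $2n+2$ quantities $w$, $\xi$, $\xi v$ and $w'v+\gamma$. They produce at most $(s+1)^{2n+2}$ classifications. Hence minima of $k$ PCFs classify $s$ points in at most

$$\Pi_k(s)=(s+1)^{(3n+2)k}$$

ways.

We use the following bound of Blumer *et al.* [15]. If a class has growth function at most $\Pi$ and $\varepsilon N\ge8$, then the probability that some member fits the sample and has error above $\varepsilon$ is at most $2\Pi(2N)2^{-\varepsilon N/2}$. Apply this for $k=0,\dots,N$, with

$$\varepsilon_k=\frac2N\log_2\bigl(16N^2\,\Pi_k(2N)\bigr).$$

The exceptional probabilities sum to at most $1/N$. Since $g$ fits the sample and $L\le N$, we get

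$$\mathbb E\operatorname{err}(g)\le C_n(1+\mathbb EL)\frac{\ln N}N. \tag{11}$$

(i) Combine (11) with Corollary 2.5(i), using $D\le n$.

(ii) Let $\Delta_{(j)}$ be the $j$th smallest value of $\Delta$ in the sample. Then $\delta_j\ge\Delta_{(j)}$ for $j\le|A|$. Put $t_j=(j/(e\Lambda N))^{1/\alpha}$. For $2n/\alpha\le j\le N$ and $0<u\le1$,

$$\Pr(\Delta_{(j)}\le ut_j)\le\binom Nj\bigl(\Lambda u^\alpha t_j^\alpha\bigr)^j\le u^{\alpha j}\le u^{2n}.$$

Consequently

$$\mathbb E\bigl(t_j/\Delta_{(j)}\bigr)^n\le1+\int_1^\infty s^{-2}\,ds=2,$$

and so $\mathbb E\max\{1,n/\Delta_{(j)}\}^n\le C(N/j)^{n/\alpha}$.

Apply (7) conditionally on the sample, and split the sum at $j_0=\lceil N^{n/(n+\alpha)}+2n/\alpha\rceil$. This gives

$$\mathbb EL\le Cj_0+C\sum_{j>j_0}\frac1j\left(\frac Nj\right)^{n/\alpha}\le CN^{n/(n+\alpha)}.$$

The error bound follows from (11).

(iii) We use the standard argument with random labels. Put $r=\lfloor N^{1/(n+\alpha)}\rfloor$. Give each point of $\{1/r,2/r,\dots,1\}^n$ the mass $1/(2N)$ and an independent, uniformly random class. Put the remaining mass at the origin, in $\Omega_B$.

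For every labelling, $\Delta\ge1/r$ and $P(\Delta<\infty)\le r^n/(2N)\le r^{-\alpha}$, so (10) holds. A given grid point is absent from the sample with probability at least $1/2$. It is then misclassified with probability $1/2$. The expected error, averaged over the labellings, is thus at least

$$\frac{r^n}{8N}\ge2^{-n-3}N^{-\alpha/(n+\alpha)},$$

and some labelling attains this bound. ■

The algorithm is given neither $\alpha$ nor $\Lambda$, and it has no regularization parameter. It nevertheless comes within a factor of order $\ln N$ of the best rate possible under (10).

## 4. Conclusions

When separated points are discarded, a margin reduces the number of iterations of the PCF algorithm from $m$ to $O(\ln m)$ for fixed dimension and margin ratio, provided that the vertices are chosen randomly or greedily. From dimension two on, arbitrary vertices can need linearly many iterations, and no choice of vertices avoids the logarithm in the worst case. For noise-free data satisfying (10), the random and greedy rules also give nearly optimal test error.

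Two quantitative questions remain. We have shown that the factors $R^n$ and $\ln m$ are each necessary, but not that their product is attained. Also, the proof gives $C_n=2^{O(n^2)}$, so the results describe the behaviour in fixed dimension and are not numerical estimates for the data sets of [1]. It would be useful to determine the correct dependence on $n$.
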